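\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Higher Order Smoothness Removes the Dual Dimension\\ in Derivative-free Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strongly convex--strongly concave function $f(x,y)$ of $n$ variables, H\"older smooth of order $\beta>2$, is observed through $N$ noisy values. Only the primal block $x\in\R^m$ has to be returned. Solving the whole problem gives the primal error
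$$\mathcal O\Big((n^2/N)^{\frac{\beta-1}{\beta}}\Big),$$
which is optimal for $m=n$. We show that for $\beta\ge4$ and $N\ge n^3$ the minimax error is
$$\tilde\Theta\Big((m^2/N)^{\frac{\beta-1}{\beta}}\Big),$$
as if the dual solution were known, and that the threshold $n^3$ is sharp. For every $\beta>2$ we also find the minimax error when $n^2\le N\le mn^{2-\delta}$. There the effective dimension factor is $mn$. The same results hold for partial minimization of a strongly convex function.

\medskip\noindent\textbf{Keywords:} zeroth-order optimization, saddle-point problem, higher order smoothness, minimax rate
\end{abstract}

\section{Introduction}

We consider the problems
$$\min_{x\in\R^m}\max_{y\in\R^{n-m}}f(x,y)\qquad\text{and}\qquad\min_{x\in\R^m}\min_{y\in\R^{n-m}}f(x,y),$$
where $f$ is available only through noisy values. Often $x$ is a short vector of decisions, while $y$ is a long vector describing an adversary or the inner parameters of a model. Then only $x$ is needed.

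Kernel methods for highly smooth functions go back to \cite{fabian,PT}. Their dependence on the dimension was studied in \cite{BP,APT}. Novitskii and Gasnikov \cite{NG} lowered the dimension factor from $n^2$ to $n^{2-1/\beta}$. They asked whether it can be lowered further, and proposed saddle-point problems as the next case (see \cite{BNG}). The factor $n^{2-2/\beta}$ was then obtained in \cite{ACPT} and proved optimal in \cite{Zhang,Loginov}. All these works approximate the whole solution.

Our question is which dimension governs the error when only $x$ is returned. The blocks are coupled in an unknown way, so an error in $y$ normally causes an error of the same order in $x$. Algorithm~\ref{algo} avoids this by using very small difference steps. The resulting vectors have little bias and too much noise to be useful as iterates. However, the noise is spread evenly over $n$ coordinates, so little of it reaches the $m$ coordinates of interest.

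\begin{algorithm}[H]
\caption{Primal recovery (details are in the proofs of Theorems \ref{th1} and \ref{th2})}\label{algo}
\begin{enumerate}
\item Find a rough approximation $z_0$ of the solution $z^*=(x^*,y^*)$ by kernel gradient steps.
\item Using differences at many scales, build random vectors whose \emph{expectations} add up to approximately $z^*-z_0$. Discard the noisiest ones.
\item If $N$ is below $mn^2$ up to logarithms, add these vectors to $z_0$ and return the first $m$ coordinates.
\item Otherwise, estimate the first $m$ columns of $\nabla^2f(z_0)^{-1}$. Use them to compute $x^*$ from scalar measurements, through identity \eqref{identity}.
\end{enumerate}
\end{algorithm}

Let $\mathcal R$ be the minimax primal error, and put
$$a=\frac{\beta-1}{\beta},\qquad
\varepsilon_0=\Big(\frac{m^2}{N}\Big)^{a}+\Big(\frac{n^2}{N}\Big)^{(\beta-1)a},\qquad
\eta=\min\Big\{1,\Big(\frac{mn^2}{N}\Big)^{1-\frac2\beta}\Big\}.$$

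\paragraph{Contributions.}
\begin{enumerate}
\item For all $\beta>2$ and $N\ge n^2$ we prove $\mathcal R=\tO\big(\varepsilon_0+\eta(mn/N)^a\big)$. For $\beta\ge3$ we give a sharper bound at large budgets.
\item We prove lower bounds for all adaptive methods. They match the upper bounds in the ranges listed in Table~\ref{tab}.
\end{enumerate}

\begin{table}[H]
\centering\small
\caption{Primal error for $N\ge n^2$, up to logarithmic factors}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|}\hline
 & conditions & error\\\hline
\cite{NG}, upper bound & minimization & $n^{2-1/\beta}N^{-a}$\\\hline
\cite{ACPT}, upper bound & minimization & $(n^2/N)^a$\\\hline
\cite{Zhang,Loginov}, minimax & $m=n$ & $(n^2/N)^a$\\\hline
this work, minimax & $N\le mn^{2-\delta}$ & $(mn/N)^a+(n^2/N)^{(\beta-1)a}$\\\hline
this work, minimax & $\beta\ge3$, $N\ge N_1$ & $\varepsilon_0+(m^2/N)^a(n^3/N)^{1-2/\beta}$\\\hline
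this work, minimax & $\beta\ge4$, $N\ge n^3$ & $(m^2/N)^a$\\\hline
this work, minimax & $\beta\le4$, $m=1$ & $N^{-a}+(n^2/N)^{(\beta-1)a}$\\\hline
\end{tabular}
\end{table}

\paragraph{Comments on Table \ref{tab}.}
\begin{enumerate}
\item Here $\delta>0$ is any fixed number and $N_1=\max\{mn^2(n/m)^{2/(\beta-2)},\,n^3/m^{\beta-1}\}$.
\item The rate $(m^2/N)^a$ cannot be improved even if $y^*$ is given. Theorem~\ref{th3} shows that $\mathcal R$ exceeds it by a factor of order at least $\min\{n/m,n^3/N\}^{1-2/\beta}$. So the threshold $n^3$ is sharp whenever $m\ll n$.
\item For $m=1$ and a Lipschitz Hessian, accuracy $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-3/2}+n^2\varepsilon^{-3/4})$ queries, compared with $n^2\varepsilon^{-3/2}$ for the whole solution.
\item We do not determine $\mathcal R$ for all parameters. Outside the listed ranges, our bounds differ by a factor of at most $\tO((n/m)^{1/\beta})$.
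\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
Throughout, $1\le m\le n$, $n\ge2$ and $N\ge n^2$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norms. Constants $c,C$ depend only on $\beta$ and the noise level. Both $A\lesssim B$ and $A=\tO(B)$ mean $A\le CB\log^CN$.

An error is \emph{negligible} if it is at most $N^{-C'}$. An event holds \emph{w.h.p.} if it fails with probability at most $N^{-C'}$. The exponent $C'$ can be made as large as needed. Outputs are projected on the unit ball, so such errors and failures do not affect our bounds.

We use the scales
$$h=\Big(\frac{n^2}N\Big)^{\frac1{2\beta}},\quad h_1=\Big(\frac{m^2}N\Big)^{\frac1{2\beta}},\quad h_2=\min\Big\{1,\Big(\frac{mn^2}N\Big)^{\frac1{2\beta}}\Big\},\quad K=\Big(\frac nm\Big)^{\frac1{2\beta}},$$
and put $\omega=h^{\beta-1}$, $\zeta=h^{\beta-2}$, $\zeta_2=h_2^{\beta-2}$. Then $\eta=\zeta_2^2$ and
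$$h_1=h/K^2,\quad \sqrt{m/n}=K^{-\beta},\quad \omega^{\beta-1}=\omega\zeta^{\beta-1},\quad \sqrt{\varepsilon_0}\asymp\max\{h_1,\omega\}^{\beta-1}.$$

We need four standard inequalities.
\begin{itemize}
\item \emph{Poincar\'e.} If $e$ is uniform on the unit sphere of $\R^d$ and $\psi$ is $1$-Lipschitz, then $\Var\psi(e)\le2/d$. If $\psi$ is also odd, then $\E\psi(e)^2\le 2/d$.
\item \emph{Efron--Stein.} Let $V_r$ be independent, with $\Var\psi(V_r)\le b_r^2$ for all $1$-Lipschitz $\psi$. A function that is $L_r$-Lipschitz in each $V_r$ has variance at most $\sum L_r^2b_r^2$.
\item \emph{Hoeffding} \cite{Pinelis}. A sum of $p$ independent centered vectors of norm at most $b$ has norm at most $Cb\sqrt{p\log N}$ w.h.p.
\item \emph{Matrix Bernstein} \cite{Tropp}. Let $d_1,\dots,d_p\in\R^n$ be i.i.d., $\|d_i\|\le b$ and $\Gamma=\E d_id_i^T$. Then w.h.p. $\|\sum d_id_i^T-p\Gamma\|\le0.04p\|\Gamma\|+Cb^2\log N$.
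\end{itemize}

\subsection{Problem}
Write $z=(x,y)$ and $Pz=x$. Let $J=\operatorname{diag}(I_m,\jmath I_{n-m})$, where $\jmath=-1$ for saddle-point problems and $\jmath=1$ for minimization. We assume that for all $z,v\in\R^n$
\begin{equation}\label{curv}
\la J\nabla^2f(z)v,v\ra\ge\tfrac12\|v\|^2,\qquad\|\nabla^2f(z)\|\le2,
\end{equation}
and that the unique stationary point $z^*$ lies in the unit ball. The first inequality is strong convexity--concavity for $\jmath=-1$ and strong convexity for $\jmath=1$. Expanding the square gives
\begin{equation}\label{contr}
\|I-J\nabla^2f(z)/8\|\le\sqrt{15/16}<0.97.
\end{equation}

Let $\varphi(x)$ be $\max_yf(x,y)$ or $\min_yf(x,y)$, respectively. Its Hessian is a Schur complement of $\nabla^2f$ and lies between $I/2$ and $10I$. Hence the \emph{primal error} $\varphi(x)-\varphi(x^*)$ is of the order of $\|x-x^*\|^2$, and we work with the latter.

\subsection{Noise}
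A method makes $N$ adaptive queries $z_t\in\R^n$ and receives $f(z_t)+\xi_t$.

\begin{assumption}\label{noise}
The $\xi_t$ are i.i.d. and independent of the method's randomization, and $\xi_t-\E\xi_t$ is sub-Gaussian. The mean is arbitrary and unknown.
\end{assumption}

By adding Gaussian noise ourselves, we may assume $\Var\xi_t\ge1$.

\subsection{Higher order smoothness}
Let $l=\lceil\beta\rceil-1\ge2$. The class $\mathcal F_\beta$ consists of the functions described above that also satisfy
$$\|D^lf(z)-D^lf(z')\|\le\|z-z'\|^{\beta-l}\qquad\text{for all }z,z'\in\R^n.$$
Interpolation along lines and polarization give $\|D^kf\|\le C$ for $2\le k\le l$. We define
$$\mathcal R=\inf_{\text{methods}}\ \sup_{f\in\mathcal F_\beta}\E[\varphi(\hat x)-\varphi(x^*)].$$
The upper bounds hold under Assumption~\ref{noise}. The lower bounds are for $\mathcal N(0,1)$ noise.

\subsection{Kernel}
Fix weights $\kappa_j=-\kappa_{-j}$, $|j|\le l$, with $\sum_j\kappa_jj^p=\mathbf 1\{p=1\}$ for $0\le p\le l$. Fix a center $z_0$ and put $G_k=D^kf(z_0)$, $g=\nabla f(z_0)$, $H=\nabla^2f(z_0)$. For $1\le k\le l$, $0<\tau\le1$ and $\|v_r\|\le5$, let
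$$D_k^\tau(v_1,\dots,v_k)=\tau^{-k}\sum_{j_1,\dots,j_k}\kappa_{j_1}\cdots\kappa_{j_k}\,f\Big(z_0+\tau\sum_rj_rv_r\Big).$$
On the Taylor polynomial of degree $l$ this formula returns $G_k[v_1,\dots,v_k]$. The $p$-th derivative of the Taylor remainder at $z_0+w$ is at most $C\|w\|^{\beta-p}$ for $p\le2$. So the error $\mathcal E=D_k^\tau-G_k$ is odd in each argument, and
\begin{equation}\label{err}
|\mathcal E|,\ \|D\mathcal E\|,\ \|D^2\mathcal E\|\le C\tau^{\beta-k}.
\end{equation}

For $v=(v_1,\dots,v_{k-1})$ and $e$ uniform on the unit sphere, define the vector $\D_k^\tau(v)=n\E[D_k^\tau(v,e)e]$. By the divergence theorem,
\begin{equation}\label{div}
\D_k^\tau(v)=\tau^{1-k}\,\E\sum_{j_1,\dots,j_k}\kappa_{j_1}\cdots\kappa_{j_k}j_k\,\nabla f\Big(z_0+\tau\sum_{r<k}j_rv_r+\tau j_k\tilde e\Big),
\end{equation}
with $\tilde e$ uniform on the unit ball. This is the average over the ball of the gradient of $D_k^\tau(v,\cdot)$. By \eqref{err}, $\D_k^\tau(v)-G_k[v,\cdot]$ has norm and Lipschitz constant at most $C\tau^{\beta-k}$.

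Given a budget $M\ge n^2$, put $\bar h=(n^2/M)^{1/(2\beta)}$ and $\bar\zeta=\bar h^{\beta-2}$. We will use $M=N$ and $M=N/m$. Draw $B=\lceil M/n\rceil$ independent uniformly random orthonormal bases $(e_{bi})_{i\le n}$. Let $\hat\D_k^\tau(v)$ be $B^{-1}\sum_{b,i}D_k^\tau(v,e_{bi})e_{bi}$ computed from noisy values. It costs $\mathcal O(M)$ queries, and
$$\hat\D_k^\tau(v)=G_k[v,\cdot]+\mathsf e(v)+\mathsf n,\qquad\mathsf e(v)=\frac1B\sum_{b,i}\mathcal E(v,e_{bi})e_{bi}.$$
The noise part $\mathsf n$ does not depend on $v$. Since the weights are odd, $\mathsf n$ is symmetric given the bases. In particular $\E\hat\D_k^\tau=\D_k^\tau$.

\begin{lemma}\label{l1}
For $\tau\le\bar h$:
\begin{enumerate}
\item[(a)] $\mathsf e$ is odd in each argument. As a map into $L^2$, it has norm and Lipschitz constant at most $C\tau^{\beta-k}$.
\item[(b)] $\Var\psi(\hat\D_k^\tau(v))\le C(\bar h^\beta/\tau^k)^2/n$ for every $1$-Lipschitz $\psi$.
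\item[(c)] $\|\mathsf e(v)+\mathsf n\|\le C(\bar h^\beta/\tau^k)\log N$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
One basis contributes a vector with second moment $n\E\,\mathcal E(v,e)^2$. Poincar\'e's inequality, applied to $\mathcal E(v,\cdot)$ and to $\mathcal E(v,\cdot)-\mathcal E(v',\cdot)$, gives (a).

The vector $\tau^k\mathsf n$ is an average of $B$ independent vectors distributed as $\|\xi\|e$. Here $\xi\in\R^n$ is independent of $e$ and has i.i.d. symmetric sub-Gaussian coordinates with variance of order one. We have $\Var\|\xi\|\le\Var(\|\xi\|^2)/\E\|\xi\|^2\le C$. So a $1$-Lipschitz function of $\|\xi\|e$ has variance at most $2\E\|\xi\|^2/n+C\le C$. By Efron--Stein, a $1$-Lipschitz function of $\mathsf n$ has variance at most $C\tau^{-2k}/B$. The same quantity bounds $\E\|\mathsf e-\E\mathsf e\|^2$. Since $1/B\le\bar h^{2\beta}/n$, we get (b).

The contribution of each basis to $\mathsf e+\mathsf n$ has norm at most $C\tau^{-k}\sqrt{n\log N}$ w.h.p. Symmetric truncation of the noise, Hoeffding's inequality and $\|\E\mathsf e\|\le C\tau^{\beta-k}$ give (c).
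\end{proof}

\subsection{Vectors dominated by noise}
Let $\mu\ge1$. A random vector $V\in\R^n$ is a \emph{$(\nu,\mu)$-term} if a fresh copy can be generated with $\tO(M)$ queries and
\begin{enumerate}
\item[(T1)] $\|V\|\le\nu$;
\item[(T2)] $\Var\psi(V)\le\nu^2/n$ for every $1$-Lipschitz $\psi$;
\item[(T3)] $|\E\psi(V)|\le\nu\mu^{-\beta}$ for every odd $1$-Lipschitz $\psi$.
\end{enumerate}
In particular $\|\E V\|\le\nu\mu^{-\beta}$. We require (T3) for nonlinear $\psi$ because differences are not linear in their arguments.

In the constructions below, (T1) first holds only w.h.p. We then project on the ball of radius $\nu$. This map is odd and $1$-Lipschitz, so it preserves (T2) and (T3). By Cauchy--Schwarz it changes the mean negligibly.

Let $V_1,\dots,V_{k-1}$ be independent $(\nu_r,\mu_r)$-terms. Put $\bar\nu=\prod\nu_r$ and $\bar\mu=\max\mu_r$, both equal to $1$ if $k=1$. For $i\ge0$ define
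$$X_i=\bar\nu\,\hat\D_k^{\bar h2^{-i}}(V_1/\nu_1,\dots,V_{k-1}/\nu_{k-1}),$$
using the same $V_r$ and fresh queries for each $i$. By independence and multilinearity,
\begin{equation}\label{tel}
G_k[\E V_1,\dots,\E V_{k-1},\cdot]=\E X_0+\sum_{i\ge1}\E(X_i-X_{i-1}).
\end{equation}

\begin{lemma}\label{l2}
\begin{enumerate}
\item[(a)] For $i\ge1$, $X_i-X_{i-1}$ is a $(\tO(\bar\nu\bar h^{\beta-k}2^{ik}),2^i\bar\mu)$-term.
\item[(b)] If $k\ge3$, then $X_0$ is a $(\tO(\bar\nu),\bar\mu)$-term.
\item[(c)] If $k=2$ and $\bar\zeta\log N\le c$, then $V_1-JX_0/8$ is a $(0.99\nu_1,\mu_1)$-term.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the vector in question and $\tau=\bar h2^{-i}$. In (a) the multilinear parts cancel. Property (T1) follows from Lemma~\ref{l1}(c), together with $\|G_k\|\le C$ in (b) and \eqref{contr} in (c).

For $1$-Lipschitz $\psi$, let $\Psi(v)=\E[\psi(Z)\mid V_r=\nu_rv_r\text{ for all }r]$. By Lemma~\ref{l1}(a), $\Psi$ is Lipschitz in each argument. The constant is $C\bar\nu\tau^{\beta-k}$ in (a), $C\bar\nu$ in (b), and $(0.97+C\bar\zeta)\nu_1$ in (c). Efron--Stein bounds the variance of $\Psi$, and Lemma~\ref{l1}(b) bounds the conditional variance. This gives (T2).

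If $\psi$ is odd, then $\Psi$ is odd in each argument, because the noise part is symmetric. Apply (T3) to an argument with $\mu_r=\bar\mu$. In (a) the result is
$$C\bar\nu\tau^{\beta-k}\bar\mu^{-\beta}=C\bar\nu\bar h^{\beta-k}2^{ik}(2^i\bar\mu)^{-\beta},$$
and (b), (c) follow in the same way. For $k=1$, the vector $Z$ is within $C\tau^{\beta-1}$ of its symmetric noise part in $L^2$, which gives (T3).
\end{proof}

\begin{lemma}\label{l3}
Let $\bar\zeta\log N\le c$ and let $V$ be a $(\nu,\mu)$-term. Up to $\tO(\bar\zeta^{\beta}\nu\mu^{-\beta})$ and a negligible error, $H^{-1}\E V$ is the sum of the means of $\tO(1)$ terms. Each is either a $(\nu,\mu)$-term, called \emph{direct}, or a $(\tO(\bar\zeta\nu(\mu'/\mu)^2),\mu')$-term with $\mu'\ge\mu$, called \emph{derived}.
\end{lemma}

\begin{proof}
Put $A=JH$, so that $H^{-1}=A^{-1}J$ and $\|A^{-1}\|\le2$. For any term $U$, formula \eqref{tel} with $k=2$ and $V_1=U$ gives
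$$A^{-1}\E U=\tfrac18\E U+A^{-1}\E\big(U-\tfrac18JX_0\big)-\tfrac18\sum_{i\ge1}A^{-1}\E J(X_i-X_{i-1}).$$
Start from $U=JV$, record the term $U/8$, and expand the other summands recursively. Call the passage to $U-JX_0/8$ a coarse step, and the other passages fine steps.

By Lemma~\ref{l2}, a coarse step multiplies $(\nu,\mu)$ by $(0.99,1)$, and a fine step multiplies it by $(\tO(\bar\zeta4^i),2^i)$. So the bound $\nu\mu^{-\beta}$ on the mean is multiplied by $0.99$ or by $\tO(\bar\zeta2^{-i(\beta-2)})$. Discard a branch after $C\log N$ coarse steps or $\lceil\beta\rceil$ fine steps, and discard all $i>C\log N$. There remain $\tO(1)$ terms, and the discarded means have the stated size.
\end{proof}

\section{Theorems}

\begin{theorem}\label{th1}
For every $\beta>2$,
$$\mathcal R=\tO\Big(\varepsilon_0+\eta\Big(\frac{mn}N\Big)^{a}\Big).$$
\end{theorem}

\begin{proof}
We may use $\tO(N)$ queries, since dividing $N$ by a power of $\log N$ changes the bound only by logarithms. The goal is a root mean square error $\lesssim\sqrt{\varepsilon_0}+\zeta_2\omega K^{1-\beta}$. Unless stated otherwise, $M=N$.

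\textbf{Step 1 (Rough solution).} Starting from $0$, repeat $z\leftarrow z-J\hat\D_1^h/8$, with the differences centered at the current $z$. By \eqref{contr} and Lemma~\ref{l1}(c), after $C\log N$ steps we reach w.h.p. a point $z_0$ such that $u=z^*-z_0$ satisfies $\|u\|\lesssim\omega$. Hence $\|g\|\lesssim\omega$. We condition on $z_0$.

If $\zeta\log N>c$, then $\omega\lesssim\omega^{\beta-1}$ and we return $Pz_0$. From now on $\zeta\log N\le c$.

\textbf{Step 2 (Expansion of $u$).} Call a term with $\mu\le1/\zeta$ \emph{regular} if $\nu\lesssim\omega\mu$, and \emph{light} if $\nu\lesssim\zeta\omega\mu^2$. Light terms are regular. A vector is \emph{represented} by a list of $\tO(1)$ terms if it equals the sum of their means up to $\tO(\omega^{\beta-1})$.

For $1\le k\le l$, a term with
\begin{equation}\label{type}
\nu\lesssim\omega\zeta^{k-1}\mu^k
\end{equation}
has mean $\lesssim\omega^{\beta-1}(\zeta\mu)^{k-\beta}$. It can therefore be dropped if $\mu>1/\zeta$, and these errors sum geometrically over dyadic values of $\mu$. If $\mu\le1/\zeta$, the term is regular, and it is light when $k\ge2$. This has three consequences.
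\begin{itemize}
\item The vector $g$ is represented by regular terms. Indeed, in \eqref{tel} with $k=1$, the vector $X_0$ is a $(\tO(\omega),1)$-term, and the increments satisfy \eqref{type} with $k=1$.
\item If $b$ is represented by regular (or light) terms, so is $H^{-1}b$. Indeed, the derived terms of Lemma~\ref{l3} satisfy \eqref{type} with $k=2$.
\item If $b$ is represented by regular terms and $k\ge3$, then $G_k[b,\dots,b,\cdot]$ is represented by light terms. To see this, expand multilinearly and apply \eqref{tel} to independent copies. We have $\bar\nu\lesssim(\omega\bar\mu)^{k-1}\le\zeta\omega\bar\mu^2$, so $X_0$ is light. The increments satisfy \eqref{type} because $h^{\beta-k}\omega^{k-1}=\omega\zeta^{k-1}$.
\end{itemize}
Put $q(v)=\sum_{k=3}^lG_k[v,\dots,v,\cdot]/(k-1)!$. Taylor's formula for $\nabla f(z^*)=0$ gives
\begin{equation}\label{taylor}
Hu=-g-q(u)+\tO(\omega^{\beta-1}).
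\end{equation}
The iterates $u_0=0$, $u_{j+1}=-H^{-1}(g+q(u_j))$ satisfy $\|u_j-u\|\lesssim\omega^{j+1}+\omega^{\beta-1}$. Taking $j=l$, we conclude that $u$ is represented by regular terms, and $H^{-1}q(u)$ by light terms.

\textbf{Step 3 (Small budgets).} Return $P(z_0+\sum V)$, where the sum is over the terms of $u$ with $\mu\le K$. Each omitted term has mean $\lesssim\omega K^{1-\beta}$. For each retained term, (T2) gives
$$\big(\E\|P(V-\E V)\|^2\big)^{1/2}\le K^{-\beta}\nu\lesssim\omega K^{1-\beta}.$$
This proves the theorem if $\zeta_2\ge c/\log^CN$. Assume the opposite, so that in particular $N>mn^2$.

\textbf{Step 4 (Columns of $H^{-1}$).} Let $p=\lceil Cm\log N\rceil$. Starting from $W=0\in\R^{n\times m}$, repeat
$$W\leftarrow W-\frac m{8p}J\sum_{i=1}^p\big(\hat\D_2^{h_2}(Ws_i)-P^Ts_i\big)s_i^T.$$
Here the $s_i$ are fresh independent uniform unit vectors in $\R^m$, and each estimate has budget $M=N/m$.

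Suppose $\|W\|\le5$, and let $d_i=\hat\D_2^{h_2}(Ws_i)-HWs_i$. The conditional mean of $d_i$ is odd and $C\zeta_2$-Lipschitz in $s_i$. Poincar\'e's inequality and Lemma~\ref{l1} give $\|\E d_id_i^T\|\le C\zeta_2^2/m$, and $\|d_i\|\lesssim\zeta_2$ w.h.p. By truncation and matrix Bernstein, w.h.p.
$$\Big\|\sum d_id_i^T\Big\|\lesssim\zeta_2^2,\qquad\Big\|\frac mp\sum s_is_i^T-I\Big\|\le0.05.$$
By \eqref{contr}, one update therefore multiplies $\|W-H^{-1}P^T\|$ by at most $0.99$ and adds $\tO(\zeta_2)$. Since $\|H^{-1}\|\le2$, the bound $\|W\|\le5$ persists. After $C\log N$ updates, $R=P^T-HW$ satisfies $\|R\|\lesssim\zeta_2$. We condition on $W$.

By \eqref{taylor},
\begin{equation}\label{identity}
Pu=-W^Tg-W^Tq(u)+R^Tu+\tO(\omega^{\beta-1}).
\end{equation}

\textbf{Step 5 (Scalar measurements).} We estimate $\la s,Pu\ra$ for each vector $s$ of a uniformly random orthonormal basis of $\R^m$. The terms of Step 2 are sampled once and shared. Each $s$ gets $\tO(N/m)$ further queries. If $Z$ is the error for one $s$, the total root mean square error is $\|Z\|_*:=(m\E Z^2)^{1/2}$. This is a norm, so we can bound the pieces separately.

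Take independent terms $V_1,\dots,V_{k-1}$ with $\bar\mu\le K^2$, and put $\tau=h_1\bar\mu\le h$. Let $T_s$ be $\pm G_k[\,\cdots,Ws]$ plus a known multilinear form, and suppose $\|T_s\|\le b$. To estimate $T_s[\E V_1,\dots,\E V_{k-1}]$, evaluate $T_s$ at the $V_r$. In doing so, replace the unknown part by the average of $\lceil N/m\rceil$ noisy evaluations of
$$\bar\nu D_k^\tau(V_1/\nu_1,\dots,V_{k-1}/\nu_{k-1},Ws).$$
The error has three parts.
\begin{itemize}
\item The oracle noise contributes $C\bar\nu\tau^{-k}m/\sqrt N=C\bar\nu\bar\mu^{-k}h_1^{\beta-k}$.
\item The bias $\bar\nu\,\E[\mathcal E(V_1/\nu_1,\dots,Ws)\mid s]$ is odd in $s$. By \eqref{err}, each of its directional derivatives in $s$ is the mean of a function that is odd and Lipschitz in each $V_r$. By (T3), or directly by \eqref{err} if $k=1$, the bias is $C\bar\nu\tau^{\beta-k}\bar\mu^{-\beta}$-Lipschitz in $s$. By Poincar\'e's inequality it also contributes $C\bar\nu\bar\mu^{-k}h_1^{\beta-k}$.
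\item By (T2) and Efron--Stein, the randomness of the $V_r$ contributes $CK^{-\beta}\bar\nu(b+\tau^{\beta-k})$. This part is absent if $k=1$.
\end{itemize}
Thus
\begin{equation}\label{meas}
\|\text{error}\|_*\le C\bar\nu\bar\mu^{-k}h_1^{\beta-k}+CK^{-\beta}\bar\nu(b+\tau^{\beta-k}).
\end{equation}
For regular terms the first summand is $\lesssim\omega^{k-1}h_1^{\beta-k}\le\sqrt{\varepsilon_0}$.

\textbf{Step 6 (The three parts of \eqref{identity}).} The case $k=1$ estimates $W^Tg$ with error $C\sqrt{\varepsilon_0}$.

For $W^Tq(u)$, expand into tuples of regular terms and put $t=\max\{h_1,h^2/K\}$. A tuple with $\prod_r(h/\mu_r)<t$ has $\prod_r\|\E V_r\|\lesssim t^{\beta-1}$, and we drop it. The other tuples have $\bar\mu\le K^2$ and $\bar\nu\lesssim h^{2\beta}/t$, because $k\ge3$. Hence $K^{-\beta}\bar\nu\lesssim t^{\beta-1}$. By \eqref{meas}, the error for $W^Tq(u)$ is
\begin{equation}\label{qerr}
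\lesssim\sqrt{\varepsilon_0}+\omega^2K^{1-\beta}.
\end{equation}

For $R^Tu$, take $T_s[v]=\la s,Pv\ra-G_2[v,Ws]=\la Rs,v\ra$, so that $b\lesssim\zeta_2$. Drop the terms with $\mu>K$ and measure the others. A regular $(\nu,\mu)$-term then causes the error
\begin{equation}\label{rerr}
\lesssim\sqrt{\varepsilon_0}+\zeta_2\,\nu\max\{\mu,K\}^{-\beta}.
\end{equation}
Since $\nu\lesssim\omega\mu$ and $\omega\le\zeta_2$, both \eqref{qerr} and \eqref{rerr} are $\lesssim\sqrt{\varepsilon_0}+\zeta_2\omega K^{1-\beta}$.
\end{proof}

The remaining loss comes from the product $R^TH^{-1}g$. The next proof splits both factors into scales. In each pair it samples the coarser factor as a vector and measures the finer one as a scalar.

\begin{theorem}\label{th2}
For every $\beta\ge3$,
$$\mathcal R=\tO\Big(\varepsilon_0+\eta\,\frac mn\Big(\frac{n^2}N\Big)^a\Big[1+\eta\Big(\frac nm\Big)^{\frac2\beta}\Big]+\Big(\frac{mn^3}{N^2}\Big)^a\Big).$$
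\end{theorem}

\begin{proof}
Put $\Delta=\zeta_2\omega K^{-\beta}(1+\zeta_2K^2)$. The goal is an error $\lesssim\sqrt{\varepsilon_0}+\omega^2K^{1-\beta}+\Delta$. Theorem~\ref{th1} gives this if $\zeta_2K\ge c/\log^CN$. So assume $\zeta_2K<c/\log^CN$, and use the construction above.

Write $R^Tu=-R^TH^{-1}g-R^TH^{-1}q(u)+\tO(\omega^{\beta-1})$. The terms of $H^{-1}q(u)$ are light, so for them \eqref{rerr} is $\lesssim\sqrt{\varepsilon_0}+\zeta_2\zeta\omega K^{2-\beta}\le\sqrt{\varepsilon_0}+\Delta$. In view of \eqref{qerr}, it remains to estimate $\la Rs,H^{-1}g\ra$.

\textbf{Step 1 (Summation by parts).} Put $g_{-1}=r_{-1}=0$ and, for $i\ge0$,
$$g_i=\D_1^{h2^{-i}},\qquad r_i=r_i(s)=P^Ts-\D_2^{h_22^{-i}}(Ws).$$
For $i\ge-1$ we have $\|g-g_i\|\lesssim\omega2^{-i(\beta-1)}$. The map $s\mapsto Rs-r_i$ is odd and $\tO(\zeta_22^{-i(\beta-2)})$-Lipschitz on the unit ball. With $i_*=\lfloor\log_2K\rfloor$,
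\begin{multline*}
\la Rs,H^{-1}g\ra=\sum_{i=0}^{i_*}\la Rs-r_i,H^{-1}(g_i-g_{i-1})\ra\\+\sum_{i=0}^{i_*}\la H^{-1}(r_i-r_{i-1}),g-g_{i-1}\ra+\la Rs-r_{i_*},H^{-1}(g-g_{i_*})\ra.
\end{multline*}
By Poincar\'e's inequality, the last summand has $\|\cdot\|_*$-norm $\lesssim\zeta_2\omega K^{3-2\beta}\le\Delta$. We drop it.

\textbf{Step 2 (Measuring smoothed derivatives).} Let $k\in\{1,2\}$, $\tau\le\rho\le1$ and $\|v\|\le1$. To measure $\la\D_k^\rho(w),v\ra$, replace each $\la\nabla f(z),v\ra$ in \eqref{div} by $\tau^{-1}\sum_j\kappa_jf(z+j\tau v)$. Draw a fresh $\tilde e$ for every repetition. For $k=1$ the argument $w$ is absent.

Since $f$ is $C$-Lipschitz on the queried region, one repetition has standard deviation at most $C\rho^{1-k}/\tau\le C\tau^{-k}$. The systematic error is odd in $v$ and in $w$. The weights $j\kappa_j$ reproduce the value at zero of polynomials of degree at most $l-1$. Hence the derivative of this error in $v$ is at most $C\rho^{1-k}\tau^{\beta-1}\le C\tau^{\beta-k}$. For $k=2$, its mixed derivative in $(v,w)$ is at most $C\tau^{\beta-2}$. These are the only properties used in the proof of \eqref{meas}.

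\textbf{Step 3 (First sum).} The vector $g_i-g_{i-1}$ is the mean of a $(\tO(\omega2^i),2^i)$-term. Lemma~\ref{l3} represents $H^{-1}(g_i-g_{i-1})$ by direct terms with these parameters and derived terms with $\nu\lesssim\zeta\omega\mu^2$. Dropping the derived terms with $\mu>K$ costs $\lesssim\zeta_2\zeta\omega K^{2-\beta}\le\Delta$.

On the other terms, measure
$$T_s[v]=\la Rs-r_i,v\ra=\la\D_2^{h_22^{-i}}(Ws),v\ra-G_2[v,Ws]$$
with step $\tau=h_1\mu\le h/K\le h_22^{-i}$. By Step 2, \eqref{meas} holds with $k=2$ and $b+\tau^{\beta-2}\lesssim\zeta_22^{-i(\beta-2)}$. Its first summand is $\lesssim\omega h_1^{\beta-2}\le\sqrt{\varepsilon_0}$. Its second summand is $\lesssim K^{-\beta}\zeta_2\omega2^{i(3-\beta)}$ for direct terms and $\lesssim K^{2-\beta}\zeta_2\zeta\omega$ for derived terms. Both are at most $\Delta$.

\textbf{Step 4 (Second sum).} Now generate separate terms for each $s$, with $M=N/m$, so that $\bar\zeta=\zeta_2$. Replacing $\D_2$ by $\hat\D_2$ in $r_i-r_{i-1}$ gives a $(\tO(\zeta_24^i),2^i)$-term $U(s)$, by Lemma~\ref{l1} and $\|R\|\lesssim\zeta_2$. By Lemma~\ref{l1}(a) it has a stronger property than (T3):
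\begin{equation}\label{strong}
s\mapsto\E\psi(U(s))\text{ is odd and $\nu\mu^{-\beta}$-Lipschitz for all odd $1$-Lipschitz }\psi.
\end{equation}
Every term in the proof of Lemma~\ref{l3}, including the discarded ones, inherits \eqref{strong}. The reason is that the functions $\Psi$ in Lemma~\ref{l2} do not depend on $s$.

So we expand $H^{-1}(r_i-r_{i-1})$ into direct terms and derived terms, the latter with $\nu\lesssim\zeta_2^2\mu^2$. By \eqref{strong} and Poincar\'e's inequality, the remainder of Lemma~\ref{l3} costs $\lesssim\zeta_2^{\beta+1}\omega\le\Delta$. Dropping the terms with $\mu>K$ costs $\lesssim\zeta_2^2\omega K^{2-\beta}\le\Delta$.

On the other terms, measure $\la g-g_{i-1},\cdot\ra$ by $D_1^\tau$ and Step 2, with $\tau=h_1\mu\le h2^{-i}$. The computation behind \eqref{meas} applies, with \eqref{strong} controlling the bias. The noise and the bias each contribute $C\nu h_1^{\beta-1}/\mu\lesssim\zeta_2Kh_1^{\beta-1}\le\sqrt{\varepsilon_0}$. The randomness of the term contributes $\lesssim K^{-\beta}\nu\omega2^{-i(\beta-1)}$. This is $\lesssim K^{-\beta}\zeta_2\omega2^{i(3-\beta)}$ for direct terms and $\lesssim K^{2-\beta}\zeta_2^2\omega$ for derived terms. Again both are at most $\Delta$.
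\end{proof}

\begin{theorem}\label{th3}
Let $\beta>2$ and $\xi_t\sim\mathcal N(0,1)$. Then
$$\mathcal R\ge c\Big(\varepsilon_0+\eta\,\frac mn\Big(\frac{n^2}N\Big)^a\Big).$$
If $N\le mn^{2-\delta}$ for some $\delta>0$, then also $\mathcal R\ge c(\beta,\delta)\,(mn/N)^a$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Common setting).} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\chi_\tau(z)=\chi(\|z\|^2/\tau^2)$ and $f_0(z)=\la Jz,z\ra/2$.

Let $Q$ be a homogeneous polynomial of degree $k\in\{1,2\}$ with bounded operator norm, and let $\tau\le1$. By scaling, the Hessian and the H\"older constant of $\tau^{\beta-k}Q\chi_\tau$ are bounded independently of $n$. We add to $f_0$ a bounded number of such pieces, each multiplied by a small constant $\epsilon$. The result is in $\mathcal F_\beta$. In each construction the stationary point lies where all cutoffs equal one, so it solves a linear system.

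The coefficients get Gaussian priors, and they are bounded as required on an event of probability at least $0.98$. It suffices to prove that the error is large, together with this event, with probability at least $1/4$.

In Steps 4 and 5 we strengthen the oracle: it reports each piece separately, with independent Gaussian noises of equal variances summing to one. The likelihood factorizes, so independent parameters that enter different pieces stay independent given the transcript.

We use three facts about Gaussian laws.
\begin{itemize}
\item Let $\theta\sim\mathcal N(\theta_0,\Sigma_0)$ be observed through adaptively chosen linear forms $\phi_t$, with noise variance $\sigma^2$. Put $S=\sigma^{-2}\sum_t\phi_t\phi_t^T$. The posterior is Gaussian with covariance $\Sigma=(I+\Sigma_0S)^{-1}\Sigma_0\preceq\Sigma_0$. Its mean $\hat\theta$ satisfies
\begin{equation}\label{post}
\E\|\hat\theta-\theta_0\|^2=\E\tr(\Sigma_0-\Sigma)\le\|\Sigma_0\|^2\,\E\tr S.
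\end{equation}
\item A Gaussian vector with covariance $\Sigma$ is at squared distance at least $c\tr\Sigma$ from any fixed point, with probability at least $0.9$.
\item For $p\le d$, a $p\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has all singular values within $(\sqrt p+t)/\sqrt d$ of one, with probability at least $1-2e^{-t^2/2}$.
\end{itemize}

\textbf{Step 2 (The term $(m^2/N)^a$).} As in \cite{Zhang,Loginov}, take a localized linear perturbation $f=f_0+\epsilon h_1^{\beta-1}\la\theta,x\ra\chi_{h_1}$, with $\theta\sim\mathcal N(0,I_m/m)$. Then $x^*=-\epsilon h_1^{\beta-1}\theta$ and $\tr S\le m^2$. Hence $\tr\Sigma\ge m^2/(m^2+\tr S)\ge1/2$, which gives the bound.

If $n\le C_0m$, this bound dominates all the others up to a constant. So we assume $n\ge C_0m$ with $C_0$ large.

\textbf{Step 3 (The term $(n^2/N)^{(\beta-1)a}$).} Put $d=n-m$. If $N>e^d/10$, this term is $\mathcal O(N^{-a})$ and Step 2 applies. Otherwise take $\theta\sim\mathcal N(0,I_d/d)$ and
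$$f_\theta=f_0+\epsilon\omega\la\theta,y\ra\chi_h,\qquad z_\theta=(0,-\jmath\epsilon\omega\theta).$$
Here $\tr S\le\epsilon^2n^2$. At every time the posterior therefore has variance at least $1/(2d)$ in at least $d/2$ principal directions.

Let $\rho=\epsilon^2\omega$. By the lower tail of the chi-square law, each query falls within $\rho$ of $z_\theta$ with probability at most $(4e\epsilon^2)^{d/4}\le e^{-d}$. So with probability at least $0.9$ no query does. On this event the method gives the same output for the two functions
$$f_\theta(z)\pm\epsilon\rho^{\beta-1}x_1\chi_\rho(z-z_\theta).$$
Their primal solutions are $2\epsilon\rho^{\beta-1}$ apart. A random choice of the sign gives the bound.

\textbf{Step 4 (The term $\eta\frac mn(n^2/N)^a$).} Take $f=f_\theta+\epsilon\zeta_2\la x,Ey\ra\chi_{h_2}$. Here $E$ is an $m\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, independent of $\theta$. Then
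$$x^*=\jmath\epsilon^2\zeta_2\omega\,(I-\jmath\epsilon^2\zeta_2^2EE^T)^{-1}E\theta.$$
Let $S$ and $\Sigma$ refer to $\theta$. Let $\Pi$ project on the eigenvectors of $S$ with eigenvalues above $d$. For small $\epsilon$ its rank is at most $d/100$, and $\Sigma\succeq(I-\Pi)/(2d)$.

By \eqref{post}, the posterior mean of $E$ satisfies $\E\|\hat E\|_F^2\le2\epsilon^2Nh_2^{2\beta}/d^2\le m/100$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\Pi$ is determined by the transcript, $\E\|E\Pi\|_F^2\le m/50$. So with probability at least $0.9$ we have $\|E\Pi\|_F^2\le m/4$, and all singular values of $E$ are in $[0.9,1.1]$. Then $\tr(E\Sigma E^T)\ge m/(4d)$. Given $E$ and the transcript, the displayed vector is Gaussian with total variance at least $c\zeta_2^2\omega^2m/n$, as required.

\textbf{Step 5 (The term $(mn/N)^a$).} In this step the constants, including $C_0$ and $\epsilon$, may depend on $\ell=\lceil1/\delta\rceil$. Put $y_0=x$, and select disjoint blocks $y_1,\dots,y_\ell$ of $y$, each of dimension $d=\lfloor(n-m)/\ell\rfloor$. Let $E_1\in\R^{m\times d}$ and $E_2,\dots,E_\ell\in\R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries, and put $F=E_1\cdots E_\ell$. With an independent $\theta\sim\mathcal N(0,I_m/m)$ and $\tau=(mn/N)^{1/(2\beta)}$, take
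$$f=f_0+\epsilon\sum_{i=1}^\ell\la y_{i-1},E_iy_i\ra\chi_1+\epsilon\tau^{\beta-1}\la\theta,Fy_\ell\ra\chi_\tau.$$
With probability at least $0.99$, all $\|E_i\|\le3$ and the singular values of $F$ lie in $[1/2,2]$. For the second claim, apply the third fact of Step 1 to each $E_i$ on the $m$-dimensional row space of the preceding product. In the Neumann series for the inverse Hessian, the block joining $y_\ell$ to $x$ first appears at order $\ell$. Therefore
$$x^*=\pm\epsilon^{\ell+1}\tau^{\beta-1}\big(FF^T+\mathcal O(\epsilon)\big)\theta,$$
and the matrix in brackets has smallest singular value at least $1/8$.

Given the $E_i$ and the transcript, $\theta$ is Gaussian with covariance $(mI+FS_0F^T)^{-1}$. The matrix $S_0\succeq0$ is determined by the queries, and $\tr S_0\le(\ell+1)\epsilon^2mn$. It suffices to show that, with probability at least $0.98$, at most $m/2$ eigenvalues of $FS_0F^T$ exceed $m$. The covariance then has trace at least $1/4$.

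For this we condition differently: on the transcript and on the vectors $v_0=\theta$, $v_i=E_i^Tv_{i-1}$. The last piece of $f$ depends only on $v_\ell$. So the $E_i$ are conditionally independent Gaussian matrices, with means $\hat E_i$ and covariances at most $I/d$. Before any query, the conditional mean is $v_{i-1}v_i^T/\|v_{i-1}\|^2$. Hence \eqref{post} gives
$$\E\|\hat E_i\|_F^2\le1+(\ell+1)N/d^2\le C_1N/n^2.$$

Put $\lambda^2=400\ell C_1N/(mn^2)\le Cn^{-\delta}$. Obtain $E_i'$ from $E_i$ by subtracting the part of $\hat E_i$ with singular values above $\lambda$. Let $F_i'=E_1'\cdots E_i'$. By Markov's inequality, with probability at least $0.99$ the subtracted parts have total rank at most $m/4$. In that case $\operatorname{rank}(F-F_\ell')\le m/4$.

Let $Q_i$ be the conditional mean of $(F_i')^TF_i'$, with $Q_0=I_m$. Conditional independence gives
$$\|Q_i\|\le\lambda^2\|Q_{i-1}\|+\frac{\tr Q_{i-1}}d,\qquad\tr Q_i\le(1+\lambda^2)\tr Q_{i-1}.$$
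Thus $\|Q_\ell\|\le\lambda^{2\ell}+Cm/d\le Cm/n$, with $C$ independent of $\epsilon$. For small $\epsilon$ we get $\E\tr\big(F_\ell'S_0(F_\ell')^T\big)\le m^2/400$. With probability at least $0.99$, this matrix then has at most $m/4$ eigenvalues above $m$. Replacing $F_\ell'$ by $F$ adds at most $m/4$ such eigenvalues, which completes the proof.
\end{proof}

\begin{corollary}
For $\mathcal N(0,1)$ noise, the last four rows of Table~\ref{tab} give $\mathcal R$ up to logarithmic factors.
\end{corollary}

\begin{proof}
The first of these rows combines Theorems~\ref{th1} and~\ref{th3}. For $N\ge mn^2$ we have
$$\eta\,\frac mn\Big(\frac{n^2}N\Big)^a=\Big(\frac{m^2}N\Big)^a\Big(\frac{n^3}N\Big)^{1-\frac2\beta}.$$
If $N\ge N_1$, this quantity dominates $(mn^3/N^2)^a$, and $\eta(n/m)^{2/\beta}\le1$. So Theorems~\ref{th2} and~\ref{th3} give the second row.

If $\beta\ge4$ and $N\ge n^3$, then $N\ge N_1$ and $(n^2/N)^{\beta-1}\le1/N$. This gives the third row.

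For $m=1$, put $\vartheta=\max\{K^{-2},\zeta\}\le1$. Then $\zeta_2=\zeta$ and $\sqrt{\varepsilon_0}\asymp\omega\vartheta^{\beta-1}$. If $\beta\le3$, then $\zeta K^{1-\beta}\le\vartheta^{(\beta+1)/2}\le\vartheta^{\beta-1}$, and Theorem~\ref{th1} applies. If $3\le\beta\le4$, then $\zeta K^{-\beta}$ and $\zeta^2K^{2-\beta}$ are at most $\vartheta^{1+\beta/2}\le\vartheta^{\beta-1}$, and $h/K\le\vartheta$. So Theorem~\ref{th2} applies.
\end{proof}

\section{Discussion and related work}

The closest results are the sharp rates of \cite{Zhang,Loginov}, which are the case $m=n$. We take from them the localized linear perturbations, and from \cite{Loginov} the differences along random orthonormal bases. Poincar\'e's inequality was used for gradient estimators in \cite{ACPT}. Hiding a target behind one random linear map is the idea of Rajaraman and Han \cite{RH}. Step 5 of Theorem~\ref{th3} uses a chain of such maps, along which partial knowledge decays geometrically. This keeps the factor $mn$ in force almost up to $N=mn^2$.

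Several ideas come from statistics. Identity \eqref{identity} is a form of orthogonalization against a nuisance parameter \cite{DML}. Taylor expansions evaluated at independent copies, and lower bounds by small hidden bumps, are classical in the estimation of smooth functionals \cite{INK,KZ}. Truncating products of scales appears in \cite{Robins}, and telescoping over scales in \cite{Giles}. In our problem the functional depends on unknown derivatives, which can be applied only through nonlinear noisy differences. Properties (T2) and (T3) are what make this possible without losing a power of $n$.

Our upper bounds use i.i.d. noise and unconstrained queries. We do not know whether they hold under the adversarial noise of \cite{APT,NG}. The conditioning is fixed, and the powers of $\log N$ are not optimized. The main open question is the exact rate in the ranges missing from Table~\ref{tab}, in particular just above $N=mn^2$.

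\end{document}
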